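# How Much Can One Exit Threshold Overfit? Sharp Lower Bounds for Token-Level Adaptive Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wu and Yiu bound the generalization gap of early-exit networks through the exit-depth entropy $H(D)$ and the expected depth $\mathbb E[D]$. They use the bound to choose the exit threshold and report that it carries over to language models. We determine the best possible guarantee for this task: choosing one threshold for a frozen network with $T$ tokens and $K$ exits, from $n$ sequences, subject to $\mathbb E[D]\le m$. **(1) A Fourth-Root Law:** For deep transformers that copy the states of exited tokens, the worst-case gap and the minimax excess risk are both asymptotic to $\pi((m-1)T/6)^{1/4}/\sqrt n$. The constant comes from counting integer partitions. **(2) One Formula for Three Kinds of Feedback:** The sample complexity grows as $\ln T$ with an exact cache, $\sqrt T$ with copied states, and $T$ in free-running generation. We find each leading constant, and the lower bounds hold for all learners. **(3) Limits of Exit Statistics:** The fourth-root law is attained with $H(D)\to0$. For fixed $K$, the complexity is proportional to $K-1$ even when $\mathbb E[D]\to1$. **(4) Explicit Transformers:** One-head causal transformers attain the sharp constant, and a single repeated block of constant size attains the order $T^{1/4}$.

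## I. Introduction

In token-level early exit, each token stops at the first layer where its confidence reaches a shared threshold [2], [3]. The network is frozen, and the threshold is tuned on calibration data. Since only one real number is fitted, one expects almost no overfitting.

**The Theoretical Gap.** Algorithm 1 of Guo, Wu and Yiu [1] selects the threshold by minimizing

$$
\hat L+\sqrt{\frac{2H(D)}{n}}+\sqrt{\frac{\ln K+\ln(2\sqrt n/\delta)}{2n}}, \tag{1}
$$

up to the unit in which entropy is measured (we use nats). They argue that expected depth replaces maximum depth, and they support an extension to language modeling by experiments on GPT-2. However, the tokens of a sequence interact. An exit changes the cache, and the cache changes later confidences. We ask how small a bound of type (1) can be if it is to hold for the selected threshold.

**Key Insight.** Every exit decision compares the threshold with a number chosen by the network. A network that sees its earlier decisions can therefore read the digits of its own threshold. With copied states, information moves only to deeper layers, and the *histogram* of exit depths then determines every exit. Histograms of a given total cost are integer partitions, so a network that spends $c$ extra layer evaluations can read $\pi\sqrt{2c/3}$ nats, to leading order.

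**Contributions.**

*(1) Exact Counting.* We find the number of computations that one threshold can produce within a given cost (§III-A).

*(2) Matching Bounds.* We convert this count into finite-sample upper and lower bounds with the same leading constant (§III-B).

*(3) Explicit Constants.* We evaluate the bounds for sequence-level and token-averaged losses (§III-C, §III-D).

*(4) Constructions.* We realize the copied-state lower bounds in transformers, on which the penalty in (1) underestimates the gap by a factor polynomial in $T$ (§IV).

## II. Preliminaries

### A. Notation and Setup

A network processes $T$ tokens through $K\ge2$ blocks, with an exit after each block. Token $t$ has a score $s_{t,k}\in[0,1]$ at exit $k$, and $s_{t,K}=1$. Given a threshold $\tau\in(0,1]$, it exits at
$$D_t=\min\{k:s_{t,k}\ge\tau\}.$$
The *trace* is $\mathbf D=(D_1,\dots,D_T)$ and its *cost* is $W=\sum_t(D_t-1)$. We write $D$ for the depth of a uniformly random token of a random input. Thus $\mathbb E[D]\le m$ means $\mathbb E[W]\le B$, where $B=(m-1)T$. The vector $\mathbf D\wedge k$ has entries $\min(D_t,k)$.

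**Definition 1 (Feedback).** A network is

- *isolated* if $s_{t,k}$ depends only on the input $x$;
- *layered* if $s_{t,k}$ depends only on $x$ and $\mathbf D\wedge k$;
- *sequential* if $s_{t,k}$ depends only on $x$ and $D_1,\dots,D_{t-1}$.

A transformer reading a fixed text is isolated if skipped cache entries are recomputed exactly. It is layered if exited states are copied upward, as in [2], [3], or masked out. Greedy generation of $T$ tokens is sequential. In all three families the policy is label-independent, as [1] requires.

The output of a network is a function of $(x,\mathbf D)$, and the loss takes values in $[0,1]$. Let $L(\tau)$ be the population loss and $\hat L(\tau)$ the mean loss on $n$ i.i.d. labeled sequences. Let $\Theta=\{\tau:\mathbb E[W]\le B\}$, assumed nonempty. For each family, define

$$
\mathrm{Gap}_n=\sup\ \mathbb E\sup_{\tau\in\Theta}\big(L(\tau)-\hat L(\tau)\big),
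$$

where the outer supremum is over networks, losses and distributions. Also define

$$
\mathrm{Exc}_n=\sup_{\text{network, loss, }P_X}\ \inf_{\hat h}\ \sup_{P_{Y|X}}\Big(\mathbb E L(\hat h)-\inf_{\tau\in\Theta}L(\tau)\Big).
$$

Here the learner knows the network and the input distribution, and may return any predictor $\hat h$. Minimizing $\hat L$ over $\Theta$ shows that $\mathrm{Exc}_n\le\mathrm{Gap}_n$. By McDiarmid's inequality, upper bounds on the gap hold with probability $1-\delta$ after adding $\sqrt{\ln(1/\delta)/(2n)}$.

### B. The Trace Profile: The Key Complexity Measure

**Definition 2 (Profile and Complexity).** The *profile* $N(c)$ of a family is the largest number of distinct traces of cost at most $c$ that one input can produce as $\tau$ varies. Put $r(c)=\ln N(c)$ and $r_\infty=\max_c r(c)\le T\ln K$. For $B>0$, put

$$
\Phi=\inf_{\lambda>0}(B+\lambda)\int_0^\infty\frac{r(c)\,dc}{(c+\lambda)^2}
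=\inf_{\lambda>0}(B+\lambda)\sum_{c\ge1}\frac{r(c)-r(c-1)}{c+\lambda}. \tag{2}
$$

Restricting the integral to $c\ge B$, and separately letting $\lambda\to\infty$, gives

$$
r(B)\le\Phi\le r_\infty. \tag{3}
$$

### C. Classical Bounds and Their Limitations

A one-parameter family of losses with $N$ constant pieces has pseudo-dimension $O(\ln N)$; see [7]. Counting all $K^T$ traces gives a gap of $O(\sqrt{T\ln K/n})$. This ignores both the architecture and the budget. We show that the answer is $\sqrt{\Phi/(2n)}$ to leading order, with $\Phi$ as in Table I.

**Table I.** Asymptotic value of $\Phi$ for fixed $m>1$ and $T\to\infty$.

| Family | Exits | $\Phi$ |
|---|---|---|
| Isolated | any $K$ | $\ln T$ |
| Layered | $K$ fixed | $(K-1)\ln T$ |
| Layered | $K/\sqrt T\to\infty$ | $\pi^2\sqrt{2(m-1)T/3}$ |
| Sequential | $K\to\infty$ | $\varphi(m-1)\,T$, see (5) |
| Layered, token-averaged loss | $K\to\infty$, $K\le T$ | $(m-1)\ln K\,\ln(T/\sqrt K)$ |

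We use two published facts. Throughout, $P_n$ is the empirical measure, $C$ is an absolute constant, and $C_\eta$ depends only on $\eta$.

**Fact A** [11, Lemma 3.4.2]. Suppose that $Pg^2<\sigma^2$ and $|g|\le A$ for all $g\in\mathcal G$. Let $J=\int_0^\sigma\sqrt{1+\ln N_{[\,]}(u,\mathcal G,L_2(P))}\,du$, where $N_{[\,]}$ is the bracketing number. Then
$$\mathbb E\sup_{g}|(P-P_n)g|\le C\Big(\frac J{\sqrt n}+\frac{AJ^2}{\sigma^2n}\Big).$$

**Fact B** [12]. The number $p(c)$ of partitions of the integer $c$ satisfies $\ln p(c)\sim\pi\sqrt{2c/3}$.

## III. Main Theoretical Results

### A. Counting the Traces

A *cell* is an interval of the form $(a,a']$.

**Theorem 1 (Exact Profiles).** *For a fixed input, each trace that occurs does so on a single cell. For integers $c\ge0$,*

$$
N(c)=\begin{cases}
1+\min\{c,(K-1)T\}&\text{(isolated)},\\
\#\{d\in[K]^T:\ d_1\le\dots\le d_T,\ \sum_t(d_t-1)\le c\}&\text{(layered)},\\
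\#\{d\in[K]^T:\ \sum_t(d_t-1)\le c\}&\text{(sequential)}.
\end{cases}
$$

*Moreover, for any partition of $(0,1]$ into at most $N(c)$ cells, scores can be chosen so that the cells produce distinct traces of cost at most $c$.*

**Proof.** *Step 1 (Cells).* A trace $d$ fixes all the scores met along it. It occurs exactly when $s_{t,k}<\tau\le s_{t,d_t}$ for all $t$ and all $k<d_t$. These conditions define a cell or the empty set.

*Step 2 (Upper Bounds).* The sequential bound is immediate. In an isolated network each $D_t$ is nondecreasing in $\tau$, so distinct traces have distinct costs.

For a layered network, let $h_k=\#\{t:D_t=k\}$. We claim that $h_1,\dots,h_{k-1}$ determine $\mathbf D\wedge k$. This is trivial for $k=1$. The vector $\mathbf D\wedge k$ determines which tokens are active at exit $k$, and their scores. The sets $\{t\text{ active}:s_{t,k}\ge\tau\}$ are nested in $\tau$, so at most one of them has size $h_k$. This determines $\mathbf D\wedge(k+1)$ and proves the claim. Sorting is therefore injective on the traces that occur, and it preserves cost.

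*Step 3 (Layered Realization).* Take any distinct nondecreasing traces, one for each cell. Assign them to the cells from left to right, in decreasing lexicographic order of $(h_1,\dots,h_K)$.

The traces with a given value of $d\wedge k$ form a consecutive group, along which $h_k$ is nonincreasing. An active token $t$ has $d_t=k$ exactly when $t\le h_1+\dots+h_k$, which holds on an initial segment of the group. For $k<K$, let $s_{t,k}$ be the right endpoint of the last cell of that segment, or $0$ if the segment is empty. By induction on $k$, each threshold produces the trace assigned to its cell.

*Step 4 (Other Realizations).* For sequential networks, order the traces lexicographically. Those with a given prefix $d_1,\dots,d_{t-1}$ are consecutive, and among them those with $d_t\le k$ form an initial segment. Define $s_{t,k}$ as in Step 3.

For isolated networks, list the scores $s_{t,k}$ with $k<K$ in lexicographic order of $(t,k)$. Give them the successive right endpoints of the cells, and set the remaining scores to $1$. ∎

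### B. Matching Upper and Lower Bounds

**Theorem 2 (Sharp Minimax Bound).** *For every $\eta\in(0,1)$, each of the three families, and all $T,K,n$ and $B>0$,*

$$
(1-\eta)\sqrt{\frac{\Phi}{2n}}-\rho_n\le\mathrm{Exc}_n\le\mathrm{Gap}_n\le(1+\eta)\sqrt{\frac{\Phi}{2n}}+\rho_n,
$$

*where $\rho_n=C_\eta(n^{-1/2}+r_\infty/n)$. The lower bound uses the 0–1 loss and a finite input space on which every threshold meets the budget.*

In particular, both quantities are asymptotic to $\sqrt{\Phi/(2n)}$ whenever $\Phi\to\infty$ and $n\Phi/r_\infty^2\to\infty$.

The budget holds only on average, so rare inputs may have far more than $N(B)$ traces. Which inputs are expensive may also change with $\tau$. We handle both difficulties by applying the next lemma at every cost level and integrating.

**Lemma 3 (Step Processes).** *Suppose that, for every $z$, the map $\tau\mapsto f_\tau(z)$ is constant on each of at most $N$ cells partitioning $(0,1]$. Suppose also that $|f_\tau|\le A\le\eta\le1$. Put $\Lambda=1+\ln N+\ln(1+nA^2/\eta^2)$. Then*

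$$
\mathbb E\sup_\tau\Big[(P-P_n)f_\tau-\frac{1+\eta}{2}Pf_\tau^2\Big]\le(1+C\eta)\frac{\Lambda}{n}.
$$

**Proof.** *Step 1 (A Grid).* Let $V(\tau)\le N-1$ be the expected number of cell endpoints in $(0,\tau)$. For $\gamma\in(0,1]$, the level sets of $\lfloor V/\gamma^2\rfloor$ split $(0,1]$ into at most $N/\gamma^2$ intervals. On each of them, $\tau\mapsto f_\tau(z)$ is nonconstant with probability at most $\gamma^2$. Take $\gamma^{-2}=1+nA^2/\eta^2$. Choose a point in each interval, and let $\bar\tau$ be the point chosen in the interval containing $\tau$.

*Step 2 (On the Grid).* For $|u|\le\eta$ we have $e^{-u}\le1-u+(1+\eta)u^2/2$. Hence the bracketed expression $Y_\tau$ satisfies $\mathbb Ee^{nY_\tau}\le1$. It follows that $\mathbb E\max_{\bar\tau}Y_{\bar\tau}\le\Lambda/n$.

*Step 3 (Off the Grid).* We have $|Pf_\tau^2-Pf_{\bar\tau}^2|\le A^2\gamma^2\le\eta^2/n$. The functions $g_\tau=f_\tau-f_{\bar\tau}$ satisfy $|g_\tau|\le2A$ and $Pg_\tau^2\le4A^2\gamma^2$. For $\epsilon\le\gamma$, the common refinement of the partitions for $\gamma$ and $\epsilon$ gives at most $2N/\epsilon^2$ brackets of size at most $2A\epsilon$. Fact A, with $\sigma=3A\gamma$ and $J\le CA\gamma\sqrt\Lambda$, yields

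$$
\mathbb E\sup_\tau|(P-P_n)g_\tau|\le C\big(A\gamma\sqrt{\Lambda/n}+A\Lambda/n\big)\le C\eta\Lambda/n.\qquad∎
$$

**Proof of Theorem 2, upper bound.** *Step 1 (Parameters).* Let $\Phi'=\Phi+1$. Add $\eta B$ to a near-minimizer in (2). This gives $\lambda\ge\eta B$ with
$$(B+\lambda)\int_0^\infty\frac{r(c)\,dc}{(c+\lambda)^2}\le(1+\eta)\Phi'.$$
Put $a=\sqrt{8\Phi'/n}\,/(B+\lambda)$ and $w(c)=\min\{a(c+\lambda),\eta\}$.

Let $\omega$ be the measure on $[0,\infty]$ with an atom of mass $1/\eta$ at $\infty$ and density $a^{-1}(c+\lambda)^{-2}$ on $\{c:a(c+\lambda)<\eta\}$. Then $\omega([c,\infty])=1/w(c)$ for every $c\ge0$.

*Step 2 (Loss Decomposition).* Write $\ell_\tau$ and $W_\tau$ for the loss and the cost. For $c\in[0,\infty]$, define
$$f^c_\tau=w(W_\tau)\,(\ell_\tau-\tfrac12)\,\mathbf 1[W_\tau\le c].$$
Pointwise,

$$
\int f_\tau^c\,d\omega(c)=\ell_\tau-\tfrac12,\qquad
\int (f_\tau^c)^2\,d\omega(c)=w(W_\tau)(\ell_\tau-\tfrac12)^2\le\frac{a(W_\tau+\lambda)}4 .
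$$

*Step 3 (All Cost Levels).* The process $f^c$ is bounded by $w(c)$ and vanishes outside at most $N(c)$ cells. It is therefore a step function with at most $3N(c)$ cells, and Lemma 3 applies with
$$\Lambda_c=1+\ln3+r(c)+\ln(1+nw(c)^2/\eta^2).$$
Integrate against $\omega$, and use $PW_\tau\le B$ for $\tau\in\Theta$:

$$
\mathrm{Gap}_n\le(1+\eta)\frac{a(B+\lambda)}8+\frac{1+C\eta}{n}\Big[\frac{\Lambda_\infty}{\eta}+\frac1a\int_0^\infty\frac{\Lambda_c\,dc}{(c+\lambda)^2}\Big]. \tag{4}
$$

*Step 4 (Evaluation).* With $v=(c+\lambda)/\lambda$ we have $nw(c)^2\le8\Phi'v^2$. Also $(B+\lambda)/\lambda\le2/\eta$. Thus

$$
(B+\lambda)\int_0^\infty\frac{\Lambda_c-r(c)}{(c+\lambda)^2}\,dc\le\frac2\eta\int_1^\infty\frac{3+\ln(1+8\Phi'v^2/\eta^2)}{v^2}\,dv\le C_\eta\ln(2\Phi').
$$

Now $a(B+\lambda)/8=\sqrt{\Phi'/(8n)}$ and $1/(na)=(B+\lambda)/\sqrt{8n\Phi'}$. So (4) is at most $(1+C\eta)\cdot2\sqrt{\Phi/(8n)}+\rho_n$. Rescale $\eta$. ∎

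**Proof of Theorem 2, lower bound.** *Step 1 (Digits).* Fix an integer $M$, depending only on $\eta$, such that $\Delta=\ln M$ satisfies
$$\frac{128}{\eta^2\Delta}+e^{-\eta\Delta/2}\le\eta^2.$$
Let $J=\lfloor r_\infty/\Delta\rfloor$. If $J=0$, the claim follows from (3), so assume $J\ge1$. For $j\le J$, let $c_j\ge1$ be the least integer $c$ with $N(c)\ge M^j$.

Let $\tau[j]$ be the $j$-th digit of the nonterminating base-$M$ expansion of $\tau$. It is constant on each of $M^j$ cells. The inputs are pairs $(j,\xi)$ with $\xi=(\xi_0,\dots,\xi_{M-1})\in\{\pm1\}^M$. By Theorem 1, a network can output $\xi_{\tau[j]}$ on this input at cost at most $c_j$. Add a null input with cost $0$, output $+1$ and label $+1$.

*Step 2 (Spending the Budget).* We construct $q_j>0$ such that

$$
\sum_jq_j\le1,\qquad\sum_jq_jc_j\le B,\qquad\Delta\Big(\sum_j\sqrt{q_j}\Big)^2\ge\frac{\Phi}{1+\eta}-\frac\Delta\eta .
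$$

Let $\lambda\in[0,\infty]$ minimize $F(\lambda)=(B+\lambda)\sum_j(c_j+\lambda)^{-1}$, where $F(\infty)=J$.

If $\lambda<\infty$, take $q_j\propto(c_j+\lambda)^{-2}$, normalized by $\sum_jq_j(c_j+\lambda)=B+\lambda$. Then $(\sum_j\sqrt{q_j})^2=F(\lambda)$ and
$$F'(\lambda)=\Big(1-\sum_jq_j\Big)\sum_j(c_j+\lambda)^{-1}.$$
So $\sum_j q_j\le1$, with equality if $\lambda>0$. In either case $\sum_j q_jc_j=B$.

If $\lambda=\infty$, then $\sum_j(B-c_j)/(c_j+u)=F(u)-J\ge0$ for all $u$. Letting $u\to\infty$ gives $\sum_jc_j\le JB$. So $q_j=1/J$ is feasible, and again $(\sum_j\sqrt{q_j})^2=F(\lambda)$.

Finally, for finite $u\ge0$ and $u'=u+\eta B$,

$$
\Delta F(u)\ge\frac{\Delta F(u')}{1+\eta}=\frac{B+u'}{1+\eta}\int_0^\infty\frac{\Delta\lfloor r(c)/\Delta\rfloor}{(c+u')^2}\,dc\ge\frac{\Phi}{1+\eta}-\frac\Delta\eta .
$$

The same bound holds at $u=\infty$ by continuity.

*Step 3 (The Distribution).* Draw level $j$ with probability $q_j$, and draw $\xi$ uniformly. The null input takes the remaining mass. Every threshold then meets the budget.

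Let $\tilde\beta_j=\sqrt{(1-\eta)\Delta/(2nq_j)}$. Put $\beta_j=\tilde\beta_j$ if $\tilde\beta_j\le\eta/4$, and $\beta_j=0$ otherwise. Choose hidden digits $\theta_1,\dots,\theta_J$ independently and uniformly. The label of $(j,\xi)$ equals $\xi_{\theta_j}$ with probability $\frac12+\beta_j$.

For a $\pm1$-valued predictor $\hat h$, write $\alpha_j(i)=\mathbb E_\xi[\hat h(j,\xi)\xi_i]$. Its excess risk over a threshold with digits $\theta_1,\dots,\theta_J$ is
$$\sum_jq_j\beta_j\big(1-\alpha_j(\theta_j)\big).$$

*Step 4 (No Digit Can Be Learned).* Fix $j$ with $\beta_j>0$, and condition on the other digits. Let $Q_i$ be the law of the sample when $\theta_j=i$. Let $Q_*$ be its law when the labels at level $j$ are fair coins. Under $Q_i$, the log-likelihood ratio $Z_i=\ln(dQ_i/dQ_*)$ satisfies

$$
\mathbb EZ_i\le\frac{2nq_j\beta_j^2}{1-4\beta_j^2}\le\Big(1-\frac{3\eta}4\Big)\Delta,\qquad\operatorname{Var}Z_i\le nq_j(4\beta_j)^2\le8\Delta .
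$$

Split on the event $Z_i>(1-\eta/2)\Delta$. Use Chebyshev's inequality on this event and a change of measure on its complement. Any guess $\hat\theta$ then satisfies

$$
\frac1M\sum_iQ_i(\hat\theta=i)\le\frac{128}{\eta^2\Delta}+\frac{e^{(1-\eta/2)\Delta}}M\sum_iQ_*(\hat\theta=i)\le\eta^2 .
$$

By Bessel's inequality, $\sum_i\alpha_j(i)^2\le1$. We may therefore guess $i$ with probability $\alpha_j(i)^2$, and abstain otherwise. This shows $\mathbb E\,\alpha_j(\theta_j)^2\le\eta^2$, and so $\mathbb E\,\alpha_j(\theta_j)\le\eta$.

*Step 5 (Summation).* A level with $\beta_j=0$ has $q_j\tilde\beta_j\le4q_j\tilde\beta_j^2/\eta\le2\Delta/(\eta n)$. Hence

$$
\mathrm{Exc}_n\ge(1-\eta)\sum_jq_j\beta_j\ge(1-\eta)^{3/2}\sqrt{\frac{\Delta}{2n}}\sum_j\sqrt{q_j}-\frac{2r_\infty}{\eta n}.
$$

Apply Step 2 and rescale $\eta$. ∎

### C. Explicit Constants

The function $g(b)=(1+b)\ln(1+b)-b\ln b$ is the largest value of $H(D)$ compatible with $\mathbb E[D]\le1+b$, attained by the geometric law. Define

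$$
\varphi(b)=\inf_{\lambda>0}(b+\lambda)\int_0^\infty\frac{g(v)\,dv}{(v+\lambda)^2}\ \ge\ g(b). \tag{5}
$$

**Theorem 4 (Leading Constants).** *In (a), (b) and (d), fix $m>1$, put $B=(m-1)T$, and let $T\to\infty$.*

*(a) Isolated networks have $\Phi\sim\ln T$.*

*(b) Layered networks with fixed $K$ have $\Phi\sim(K-1)\ln T$.*

*(c) Layered networks always have $\Phi\le\pi^2\sqrt{2B/3}$. This is an asymptotic equality if $B\to\infty$ and $\min(T,K)/\sqrt B\to\infty$.*

*(d) Sequential networks with $K\to\infty$ have $\Phi\sim\varphi(m-1)\,T$.*

Theorems 2 and 4(c) give the fourth-root law. For fixed $m>1$, if $T\to\infty$, $K/\sqrt T\to\infty$ and $n\sqrt T/r_\infty^2\to\infty$, then layered networks satisfy

$$
\boxed{\ \mathrm{Exc}_n\sim\mathrm{Gap}_n\sim\frac{\pi}{\sqrt n}\Big(\frac{(m-1)T}{6}\Big)^{1/4}.\ } \tag{6}
$$

**Proof.** *Step 1 (Parts (a) and (b)).* In (a), $\Phi\ge r(B)\sim\ln T$. For $\lambda\ge1$ we have $r(c)\le\ln(c+\lambda)$, so $\Phi\le(1+B/\lambda)(1+\ln\lambda)$. Take $\lambda=B\ln T$.

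In (b), there are at most $(T+1)^{K-1}$ histograms. Conversely, every choice of $h_2,\dots,h_K\le\min(1,m-1)T/K^2$ extends to a histogram of cost at most $B$. Thus $r(B)\sim r_\infty\sim(K-1)\ln T$, and (3) applies.

*Step 2 (Passing to the Limit).* For nondecreasing $\psi\ge0$, let
$$\Psi(\psi)=\inf_{\mu>0}(1+\mu)\int_0^\infty\frac{\psi(u)\,du}{(u+\mu)^2},$$
so that $\Phi=\Psi(r(B\,\cdot))$. We claim that if such functions $\psi_i$ converge pointwise to $\psi$, then $\liminf\Psi(\psi_i)\ge\Psi(\psi)$.

Pass to a subsequence along which near-minimizers $\mu_i$ converge to some $\mu\in[0,\infty]$. If $0<\mu<\infty$, use Fatou's lemma. If $\mu=0$, Fatou's lemma gives the lower bound $\int\psi(u)u^{-2}du$, which is at least $\Psi(\psi)$ by monotone convergence. If $\mu=\infty$, restricting the integral to $u\ge U$ gives the lower bound $\psi(U)$ for every $U$, and $\sup\psi\ge\Psi(\psi)$.

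*Step 3 (Part (c), Upper Bound).* By Theorem 1, $N(c)$ counts partitions of size at most $c$ whose diagrams fit in a $T\times(K-1)$ box. For $\beta>0$,

$$
N(c)\le e^{\beta c}\prod_{k\ge1}(1-e^{-\beta k})^{-1}\le\exp\Big(\beta c+\frac{\pi^2}{6\beta}\Big).
$$

Optimizing gives $r(c)\le\pi\sqrt{2c/3}$. Since $\int_0^\infty\sqrt u\,(u+\mu)^{-2}du=\pi/(2\sqrt\mu)$, we have $\Psi(\sqrt{\cdot}\,)=\pi$. The upper bound follows.

*Step 4 (Part (c), Lower Bound).* Fix $u>0$. Let $c=\lfloor Bu\rfloor$, $l=\min(T,K-1)$ and $a=\lceil c/l\rceil=o(\sqrt c)$. A diagram of size $c$ is determined by three pieces: its part inside the $l\times l$ box, its part beyond column $l$, and its part beyond row $l$. The second piece has at most $a$ rows, and the third has at most $a$ columns.

Take $\beta=a/c$ and use $(1-e^{-y})^{-1}\le1+1/y$. Once $a^2\le c$, each of the last two pieces has at most

$$
e^{\beta c}\prod_{k\le a}(1-e^{-\beta k})^{-1}\le e^a\prod_{k\le a}\frac{2c}{ak}\le\Big(\frac{2e^2c}{a^2}\Big)^a=e^{o(\sqrt c)}
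$$

possibilities. Hence $p(c)\le N(c)e^{o(\sqrt c)}$. Fact B and Step 3 give $r(Bu)/(\pi\sqrt{2B/3})\to\sqrt u$, and Step 2 finishes the proof.

*Step 5 (Part (d)).* For integer $c$ we have $N(c)\le\binom{T+c}{c}\le e^{Tg(c/T)}$, which gives the upper bound. Conversely, count the typical sequences of any finitely supported law on $\{0,1,\dots\}$ with mean below $v$. This shows that $\liminf r(Tv)/T$ is at least the entropy of that law. Truncated geometric laws give entropies approaching $g(v)$. So $r(Tv)/T\to g(v)$, and Step 2 applies. ∎

**Remark 1 (The Price of an Average Budget).** If every input had to satisfy $W\le B$ at every threshold, the profile would be capped at $N(B)$. The complexity in (c) would then be $r(B)\sim\pi\sqrt{2B/3}$. Imposing the budget only in expectation multiplies it by $\pi$.

### D. Extension to Token-Averaged Losses

The language-modeling experiment in [1] averages over tokens. Suppose now that token $t$ outputs a function of $(x,\mathbf D\wedge D_t)$, and that the loss is the mean of $T$ token losses in $[0,1]$. A few deep tokens can no longer control the loss, and linear dependence on expected depth reappears.

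**Theorem 5 (Token-Averaged Loss).** *Fix $m>1$. Let $K\to\infty$ with $K\le T$ and $n\ge K^2\ln T$. For layered networks with token-averaged loss,*

$$
\mathrm{Exc}_n\sim\mathrm{Gap}_n\sim\sqrt{\frac{(m-1)\ln K\,\ln(T/\sqrt K)}{2n}}.
$$

**Proof.** *Step 1 (Upper Bound).* By Jensen's inequality, keeping one uniformly random token $t$ from each sequence can only increase the expected supremum. Give this token cost $D_t-1$ and budget $b=m-1$.

Its loss is determined by the pair $(D_t,\mathbf D\wedge D_t)$, and each value of this pair occurs on one cell. When $D_t=i+1$, the proof of Theorem 1 shows that the pair is determined by $h_1,\dots,h_i$, whose sum is at most $T-1$. For $c\le K-1$, the number of cells of cost at most $c$ is therefore at most
$$\sum_{i\le c}\binom{T-1+i}{i}=\binom{T+c}c.$$
The upper bound of Theorem 2 uses only such a count. It therefore holds with

$$
\Phi_T=\inf_{\lambda>0}(b+\lambda)\sum_{c=1}^{K-1}\frac{\ln(1+T/c)}{c+\lambda}.
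$$

*Step 2 (Lower Bound).* Let $T'=\lceil T/\ln T\rceil$. For $c\le K-1$, use the $\binom{T'+c}c$ nondecreasing traces whose last $T-T'$ entries equal $c+1$. Their mean cost per token is at most $c$. Each of the last $T-T'$ tokens sees the whole trace when it exits.

Give all these tokens the output and the label used in Theorem 2. Give the first $T'$ tokens output and label $+1$. The lower bound then holds with $\Phi_{T'}$, multiplied by $1-T'/T$.

*Step 3 (Evaluation).* We have
$$S:=\sum_{c=1}^{K-1}\frac{\ln(1+T/c)}c=\ln K\ln T-\tfrac12\ln^2K+O(\ln T).$$
Letting $\lambda\to0$ gives $\Phi_T\le bS$. Since $(b+\lambda)/(c+\lambda)\ge b/c$ for $c\ge b$, also $\Phi_T\ge bS-O(\ln T)$. Replacing $T$ by $T'$ changes $S$ by $O(\ln K\ln\ln T)$. Finally $r_\infty\le K\ln(T+1)$, so $\rho_n$ is negligible. ∎

## IV. Transformer Constructions

### A. Setup

A *layer* consists of causal softmax attention with one head, followed by a position-wise ReLU network. Both are residual, and there is no normalization. A *block* is two layers, and all blocks share their weights. The state of an exited token is copied to all deeper layers, where later tokens attend to it. Initial embeddings contain the position and the input symbol.

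A shared head reads one coordinate as a binary logit. The prediction is its sign and the score is its absolute value. After a monotone change of $\tau$, this is the entropy-threshold rule of [1]. Such a transformer is a layered network.

### B. Attaining the Sharp Constant

**Proposition 6 (Transformer Realization).** *The layered lower bounds of Theorems 2 and 5 are attained by such transformers with six-dimensional states. In Theorem 2, the output is the prediction of the last token.*

**Proof.** The coordinates store the input (one of finitely many), the position, a block counter, a code for the exit history, an attention register, and the logit.

The first layer of each block increments the counter. In block $k$, the counter of token $s$ then equals $\min(D_s,k)$, whether or not that token has exited. The second layer attends uniformly and writes $t^{-1}\sum_{s\le t}\min(D_s,k)$ to the register of each active token $t$.

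All the traces used are nondecreasing, so every token after $t$ is also active. The register and the stored history $\mathbf D\wedge(k-1)$ therefore determine $\mathbf D\wedge k$. Only finitely many states occur, so a ReLU network can interpolate the map that updates the history, clears the register and writes the required logit.

The absolute value of the logit is the score from Theorem 1. When the last token exits, all active tokens exit with it. It therefore knows the trace and can take the required sign. The same is true of the last $T-T'$ tokens in Theorem 5. ∎

**Corollary 7 (Exit Statistics Do Not Control the Gap).** *Let $n=T\to\infty$, and select $\hat\tau\in(0,1]$ by minimizing (1). There are transformers and distributions with each of the following properties.*

*(a) For fixed $m>1$ and $K=\lceil T^{2/3}\rceil$, every threshold has $\mathbb E[D]\le m$ and $H(D)=o(1)$. Yet $\mathbb E[L(\hat\tau)-\hat L(\hat\tau)]$ is asymptotic to the right side of (6).*

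*(b) For fixed $K$, every threshold has $\mathbb E[D]=1+o(1)$ and $H(D)=o(1)$. Yet the expected gap of $\hat\tau$ is asymptotic to $\sqrt{(K-1)\ln T/(2n)}$.*

For fixed $\delta$, the gap in (a) exceeds the penalty in (1) by a factor of order $T^{1/4}/\sqrt{\ln T}$.

**Proof.** Let all but the last $T'$ tokens exit at depth $1$, and apply Theorem 2 and Proposition 6 to the remaining tokens.

For (a), take $T'=K$ and $B=(m-1)T$. Theorem 4(c) applies, and $r_\infty=O(T^{2/3})$. For (b), take $T'=\lceil T/\ln T\rceil$ and $B=(K-1)T'$. Then (3) gives $\Phi=r_\infty\sim(K-1)\ln T$. In both cases $\rho_n$ is negligible.

On every input, at most a fraction $\epsilon=T'/T$ of the tokens pass the first exit. The population and empirical exit entropies are thus at most $\epsilon\ln(eK/\epsilon)=o(1)$. Consequently $\hat L(\hat\tau)\le\hat L(\tau^*)+o(n^{-1/2})$ for an optimal threshold $\tau^*$. The expected gap of $\hat\tau$ is therefore at least its expected excess risk minus $o(n^{-1/2})$. It is also at most $\mathrm{Gap}_n$. ∎

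### C. A Block of Constant Size

The ReLU network in Proposition 6 may be very wide. The order $T^{1/4}$ does not need this.

**Proposition 8 (Constant-Size Example).** *Let $1\le R<T$ and $K=R+1$. There is a transformer whose repeated block has $O(1)$ parameters, together with $R$ inputs that are shattered by varying $\tau$ alone. On these inputs, $W\le R(R+3)/2$ at every threshold.*

**Proof.** *Step 1 (Tokens).* Input $j\in[R]$ consists of fillers with index $i=-1$, then probes with indices $i=1,\dots,R$, then a readout with index $i=R+1$. Each state holds $i$ and $j$, a flag, an attention register and a logit. It also holds variables initialized to $k=0$, $v=0$, $\sigma=1$ and $o=0$.

*Step 2 (The Block).* The first layer increments $k$ and sets the flag to $\mathbf 1[k=i+1]$. The second layer averages the flags by uniform attention and computes the bit $\beta=\min\{1,T\cdot\text{average}\}$. It then performs
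$$v\leftarrow v+\beta\sigma,\qquad o\leftarrow o+\beta\,\mathbf 1[k=j+1],\qquad\sigma\leftarrow\sigma/2,$$
clears the flag and the register, and sets

$$
\text{logit}=\begin{cases}0&k<i,\\ v+\sigma&k=i\le R,\\ 2o-1&k=i=R+1,\\ 1&k>i.\end{cases}
$$

These updates use affine maps, comparisons of integers, and products of a bit with a number in $[0,1]$, such as $\beta\sigma=\mathrm{ReLU}(\sigma+\beta-1)$. A ReLU network of constant size computes them exactly.

*Step 3 (Correctness).* Let $\tau[l]$ now denote the digits of the nonterminating binary expansion. We claim that after block $k$, every token that ran this block has
$$v=\sum_{l<k}\tau[l]2^{-l},\qquad\sigma=2^{-k}.$$
This holds for $k=1$. Given the claim for $k\le R$, probe $k$ survives exit $k$ exactly when $\tau>v+\sigma$, that is, when $\tau[k]=1$. Only in that case does it raise its flag in block $k+1$. All copied states have flag $0$, and probe $k$ precedes all other active tokens. Hence $\beta=\tau[k]$ in block $k+1$, and the claim follows.

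The readout therefore predicts $2\tau[j]-1$, so all $2^R$ labelings occur. Fillers cost $0$, probe $i$ costs at most $i$, and the readout costs $R$. ∎

For fixed $m>1$ and large $T$, the choice $R=\lfloor\sqrt{2B}\rfloor-2$ meets the budget. A class that shatters $R$ points has minimax excess risk $\Omega(\sqrt{R/n})$ for $n\ge CR$ [13, Ch. 14]. This gives the order in (6).

### D. Finite Precision

Suppose that $\tau$ is restricted to $Q$ candidate values. Theorem 2 then holds with $N(c)$ replaced by $\min\{N(c),Q\}$. For the upper bound, extend the loss and cost from the candidates as step functions. For the lower bound, move the endpoints of the $M^J\le Q$ finest cells so that each contains a candidate.

By (3), $\Phi=\ln Q$ whenever $Q\le N(B)$. In that range, the union bound over the candidates is asymptotically optimal, including its constant.

For scale, take the sizes of the GPT-2 experiment in [1]: $T=512$, $K=12$ and $m=6.2$. With a sequence-level loss, isolated networks have $\Phi\le\ln5633<8.7$. For layered networks, any trace in which at most $242$ tokens pass the first exit meets the budget. So $N(B)\ge\binom{253}{11}>2^{62}$, and $\Phi>43$ for a real-valued threshold. The reported exit entropy is $1.18$.

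## V. Related Work

**Early-Exit Networks.** State copying is used by Elbayad et al. [3] and in CALM [2]. CALM and Jazbec et al. [4] calibrate a threshold to certify a prescribed risk level. Our lower bounds concern near-optimal selection and uniform estimation, so they do not conflict with those certificates. DeSalvo, Mohri and Syed [14] give bounds for cascades that depend on how the sample is distributed over the leaves. Our question comes from [1]. Expression (1) is valid for a threshold fixed in advance, and we do not contradict the PAC-Bayesian bounds in [1] that retain a KL term.

**Data-Driven Parameter Tuning.** Counting the pieces of a parameterized loss is standard [5], [7], and one-parameter families with exponentially many pieces appear in [6]. The closest general framework is that of Balcan, Sandholm and Vitercik [8], who count pieces under a cap on running time and obtain upper bounds. Theorem 2 treats a budget in expectation and identifies the minimax constant.

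**Autoregressive Learning.** Joshi et al. [9] show that end-to-end sample complexity can grow linearly in the generation length. The order $T$ in Theorem 4(d) is in line with their result, and our addition there is the budget-dependent constant. Hanneke, Mehalel and Moran [10] design classes with essentially any intermediate growth rate. In our setting the rate $\sqrt T$ is imposed by the architecture, since no layered network exceeds it.

**Proof Techniques.** Proposition 8 adapts bit extraction [15], with exit decisions doing the extraction. Step 4 of the lower bound is the classical strong-converse argument [16]. The allocation of variance across levels is analogous to Derrida's generalized random energy model [17].

## VI. Discussion and Conclusion

**Theoretical Implications.** The statistical cost of a threshold depends on how exit decisions reach other tokens. Maximum exit entropy enters the answer for free-running generation, where it is multiplied by $T$. With copied states, the relevant count is the partition function. Expected depth enters linearly when such a network is scored by a token-averaged loss.

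**Practical Implications.** Small values of $H(D)$ and $\mathbb E[D]$ do not certify a fine threshold search. A coarse candidate grid does give a small distribution-free penalty. On a fixed text, so does exact recomputation of the cache.

**Limitations.** These are worst-case results for bounded losses, and we do not claim that trained models behave like the constructions. Attaining (6) requires a threshold with $\Omega(\sqrt T)$ bits. Its constant is realized with two layers per exit and unrestricted feed-forward width. The sequential lower bound assumes that later tokens can see earlier exit depths, for example through a vocabulary of at least $K$ symbols.

**Conclusion.** Selecting one exit threshold under an expected-depth budget costs $\sqrt{\Phi/(2n)}$ to leading order. Empirical risk minimization attains this value, and no learner improves on it.

**Future Work.** It remains to find the sharp constant for blocks of constant size, and to treat exit rules with several shared parameters, where the histogram need not determine the trace.
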